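# A Short Proof and a Correction for Latent Tree Recovery in Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a tree of latent processes in a Vector Autoregressive (VAR) model from the lengths of latent paths. The main result of Salehkaleybar, Etesami, Kiyavash and Zhang on this problem has two parts. Under a structural assumption, the true network has the fewest latent nodes, and it is unique apart from the edges going from observed to latent nodes. We prove the first part at full strength in a few lines. We show that the second part is false as printed, by exhibiting two non-isomorphic latent trees with the same measurements. The lemma behind our first proof then yields a corrected uniqueness theorem under the original assumption, together with a necessary and sufficient condition for the printed conclusion.

## 1 Introduction

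When some components of a dynamical system are not recorded, they leave a trace in the delays with which the recorded components affect one another. It is natural to ask how much of the hidden structure these delays reveal.

Salehkaleybar, Etesami, Kiyavash and Zhang (2018), henceforth SEKZ, studied this question for the model

$$
\begin{bmatrix}\vec X(t+1)\\ \vec Z(t+1)\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\vec X(t)\\ \vec Z(t)\end{bmatrix}
+\begin{bmatrix}\vec\omega_X(t+1)\\ \vec\omega_Z(t+1)\end{bmatrix},
\tag{1}
$$

where $\vec X(t)\in\mathbb R^n$ is observed and $\vec Z(t)\in\mathbb R^m$ is latent. Their central result concerns the case in which $A_{22}$ describes a directed tree, every latent node has an observed parent of its own, and every leaf has an observed child shared with no other leaf. Their Theorem 1 says that such a network has the minimum number of latent nodes. Their Theorem 2 says that the latent path lengths determine the supports of $A_{12}$ and $A_{22}$, and a superset of the support of $A_{21}$.

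**Contributions:** We associate with each latent node one destination and one delay, which together form its *witness*. Any other node that reaches this destination with this delay has strictly greater height in the tree (Lemma 1). Theorem 1 of SEKZ follows at once, with no restriction on the competing networks. The whole proof is in Appendices A and B.

We do not prove Theorem 2 of SEKZ as printed, because it is false (Proposition 1). Under its hypotheses, we prove its assertions about $A_{12}$ and $A_{21}$, and its assertion about $A_{22}$ for the edges that we call anchored (Theorem 2). This gives the full printed conclusion when, for instance, each leaf has an observed child with no other latent parent (Corollary 1). Theorem 3 characterizes all networks for which the printed conclusion holds. The proofs use no outside results.

**Related works:** Patrinos and Hakimi (1972) studied the realization of a distance matrix by a directed tree. Geiger et al. (2015) gave conditions for identifying parts of the transition matrix in (1), and Etesami, Kiyavash and Coleman (2016) learned latent polytrees from a discrepancy measure. The closest work is SEKZ, and we know of no later simplification or correction of their two theorems. The idea of following a longest path from a unique parent to a child of a leaf is theirs.

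The remaining ideas come from the theory of nondeterministic automata. Our lower bound is a fooling set argument (Birget 1992; Glaister and Shallit 1996). Our irreducible profiles are analogues of the prime residuals of Denis, Lemay and Terlutte (2002). Latteux, Roos and Terlutte (2009) proved minimality and uniqueness results for classes of residual automata. Myers, Milius and Urbat (2021, Example 5.8), building on work of Markowsky, determined the minimum number of states for languages with a triangular incidence pattern like the one in Lemma 1.

SEKZ prove minimality by choosing an extremal observed node among those that share latent children in a competitor, and analyzing the nodes it shares them with. They then construct a bijection level by level for uniqueness. Here a single injection, defined in one line, serves both purposes.

## 2 Problem Definition

We write $Supp(A)$ for the support of a matrix $A$, and read $[A]_{vu}\ne0$ as an edge $u\to v$. The letters $i,j,x$ denote observed nodes. The set of observed children of a latent node $h$ is $\mathcal C^O_h$.

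### 2.1 System Model

As in SEKZ, the *unobserved network* of (1) is the graph of $Supp([0,A_{12};A_{21},A_{22}])$, and its *latent sub-network* is the graph of $Supp(A_{22})$. The *linear measurements* are the supports of

$$A_k^*=A_{12}A_{22}^{k-1}A_{21},\qquad k\ge1.$$

We omit $A_0^*=A_{11}$, which does not involve the unobserved network. We keep the faithfulness convention of SEKZ: $[A_k^*]_{ji}\neq0$ exactly when there is a walk $i\to h_1\to\dots\to h_k\to j$ with $h_1,\dots,h_k$ latent. Two networks on the same observed nodes are *consistent* if their linear measurements agree.

**Definition 1 (Profile).** For an observed node $i$ and a latent node $h$, let

$$
\begin{aligned}
S_i&:=\{(j,k):\ k\ge 1,\ [A_k^*]_{ji}\neq0\},\\
S_h&:=\{(j,k):\ \text{there is a walk } h=h_1\to\dots\to h_k\to j \text{ with } h_1,\dots,h_k \text{ latent}\}.
\end{aligned}
$$

The observed profiles $S_i$ are just a way of listing the measurements. Up to a shift in $k$, they are the sets $M_i$ of SEKZ.

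Put $(j,k)^+:=(j,k+1)$, and extend this notation to sets. Splitting off the first edge of a walk shows that, in every network,

$$S_i=\bigcup_{i\to h}S_h, \tag{2}$$

$$S_g=(\mathcal C^O_g\times\{1\})\ \cup\bigcup_{g\to h}S_h^+, \tag{3}$$

where $g$ and $h$ are latent. Profiles in a second network $G'$ are written $S'$.

## 3 Learning the Unobserved Network

We first treat the number of latent nodes, then the edges, and finally the reconstruction.

### 3.1 Latent Sub-network Is a Directed Tree

The following is Assumption 2 of SEKZ.

**Assumption 1.** The latent sub-network is a directed tree, and:

- (i) each latent node $h$ has an observed parent $o_h$ with no other latent child;
- (ii) each leaf of the tree has an observed child that is a child of no other leaf. We call it a *unique child* of that leaf.

A directed tree has a root with all edges pointing away from it, and a leaf is a latent node without latent children. Arbitrary orientations cannot be allowed. In the network with edges $h_1\to h_3\leftarrow h_2$, $h_3\to1$ and $i\to h_i$ for $i=1,2,3$, merging $h_1$ and $h_2$ preserves the measurements.

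The *height* $d_h$ is the number of nodes on a longest directed path in the tree starting at $h$. From (2) and the definitions,

$$S_{o_h}=S_h,\qquad\text{and}\qquad (j,k)\in S_h\ \Rightarrow\ k\le d_h. \tag{4}$$

**Definition 2 (Witness).** Follow a longest directed path in the tree from $h$ to a leaf, and let $x$ be a unique child of that leaf. The pair $(x,d_h)\in S_h$ is a *witness* of $h$.

**Lemma 1.** *Under Assumption 1, let $g\ne h$ be latent nodes. If $S_g$ contains a witness of $h$, then $d_g>d_h$.*

In particular, two latent nodes cannot have the same profile, since each would then be higher than the other. The same contradiction proves minimality.

**Theorem 1 (Theorem 1 of SEKZ).** *If $G$ satisfies Assumption 1, then every unobserved network consistent with $G$ has at least as many latent nodes as $G$.*

### 3.2 Identifiability of the Edges

Define a zero-one matrix $\widehat A_{21}$ by

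$$[\widehat A_{21}]_{hi}=1\iff S_h\subseteq S_i .$$

This is the rule in the last loop of the DTR algorithm of SEKZ. By (2), $Supp(A_{21})\subseteq Supp(\widehat A_{21})$, and adding the extra edges does not change the measurements.

**Definition 3 (Identifiability).** A network $G$ satisfying Assumption 1 is *identifiable* if every consistent network satisfying Assumption 1 has the same $Supp([0,A_{12};\widehat A_{21},A_{22}])$ as $G$, after relabeling its latent nodes.

Theorem 2 of SEKZ asserts that Assumption 1 is enough for identifiability. The following example refutes this, for any choice of $\widehat A_{21}$.

Take observed nodes $1,\dots,5$, latent nodes $h_1,\dots,h_5$, and the edges

$$
\begin{gathered}
i\to h_i\quad(1\le i\le5),\qquad h_1\to h_2\to h_3\to h_4,\\
h_2\to1,\qquad h_3\to1,\qquad h_5\to1,\qquad h_4\to2 .
\end{gathered}
$$

Form $G_1$ by adding $h_1\to h_5$. Form $G_2$ by adding $h_2\to h_5$ instead.

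**Proposition 1.** *The networks $G_1$ and $G_2$ satisfy Assumption 1, arise from stable faithful VAR models, and are consistent. Their latent trees are not isomorphic.*

The gap in the original proof is in its last step, which considers only edges whose endpoints differ in height by one. In the example, the edge entering $h_5$ drops by three in $G_1$ and by two in $G_2$. The next definition describes edges that cannot be moved in this way.

**Definition 4 (Anchored edge).** An edge $g\to h$ of the latent tree is *anchored* if at least one of the following holds:

- (A1) $d_g=d_h+1$;
- (A2) $S_h$ contains a pair $(x,k)$ such that $x$ has only one latent parent.

**Theorem 2.** *Let $G$ satisfy Assumption 1, and let $G'$ be any consistent network with the minimum number of latent nodes. The latent nodes of $G'$ can be labeled bijectively by those of $G$ so that:*

- *(a) every anchored edge of $G$ is an edge of $G'$;*
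- *(b) if $G'$ satisfies Assumption 1, then $S'_h=S_h$ for all latent $h$, and the two networks have the same $Supp(A_{12})$ and the same $\widehat A_{21}$.*

By Theorem 1, this applies to every consistent network that satisfies Assumption 1.

**Corollary 1.** *Let $G$ satisfy Assumption 1. If all edges of its latent tree are anchored, then $G$ is identifiable. This is the case whenever each leaf either is at maximum distance from the root or has an observed child with no other latent parent.*

Thus Theorem 2 of SEKZ becomes true if the child in (ii) is required to be unique among all latent nodes, rather than among the leaves. The corollary also covers the cases that SEKZ use to illustrate their assumption: their Figures 2(e) and 2(f), and trees for which $Supp(A_{12})$ and $Supp(A_{21})$ contain identity matrices.

Both restrictions in Theorem 2(b) are needed. Consider the network with edges

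$$1\to h_1,\quad 3\to h_1,\quad 2\to h_2,\quad h_1\to h_2,\quad h_1\to1,\quad h_2\to1 .$$

Adding $3\to h_2$ preserves the measurements and Assumption 1, so $Supp(A_{21})$ itself is not determined. If we also replace $h_1\to1$ by $1\to h_2$, we get a minimum consistent network that violates (i) and has a different $Supp(A_{12})$.

The next theorem describes exactly the ambiguity that remains in $A_{22}$.

**Theorem 3.** *Let $G$ satisfy Assumption 1, and regard its sets $S_h$ and $\mathcal C^O_h$ as fixed. Under the labeling of Theorem 2, the latent trees of the consistent networks satisfying Assumption 1 are exactly the directed trees for which (3) holds at every node. The network $G$ is identifiable if and only if there is just one such tree.*

### 3.3 Recovering the Network

Call an observed profile *irreducible* if it is nonempty and is not the union of the observed profiles strictly contained in it.

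> **Algorithm 1.** Input: $\{Supp(A_k^*)\}_{k\ge1}$.
>
> 1. For each distinct irreducible profile, create a latent node $h$. Let $S_h$ be that profile, and let $d_h$ be the largest second coordinate in it.
> 2. Add $h\to j$ whenever $(j,1)\in S_h$, and add $i\to h$ whenever $S_h\subseteq S_i$.
> 3. For each $h$, consider the latent nodes $g$ with $S_h^+\subseteq S_g$. If there are any, add $g\to h$ for one with the smallest $d_g$.

**Proposition 2.** *Under Assumption 1, Algorithm 1 recovers the latent nodes, $Supp(A_{12})$, $\widehat A_{21}$ and every anchored edge. If all tree edges are anchored, its output is $Supp([0,A_{12};\widehat A_{21},A_{22}])$.*

## 4 Conclusion and Future Work

One witness per latent node suffices to prove that a network satisfying Assumption 1 is minimum. It also matches the latent nodes with those of every other minimum network. The latent tree need not be unique, because a short branch can be masked by a longer one. We leave open whether the criterion in Theorem 3 can be tested in polynomial time.

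## Appendix A. Proof of Lemma 1

Let the witness be $(x,d_h)$, obtained from the leaf $\lambda$. Since it lies in $S_g$, some directed path in the tree with $d_h$ nodes runs from $g$ to a parent $u$ of $x$. If $u$ were a leaf, then $u=\lambda$ by (ii). Both $g$ and $h$ would then be the node $d_h-1$ steps above $\lambda$, contrary to $g\neq h$. So $u$ has a latent child, the path extends, and $d_g>d_h$. ∎

## Appendix B. Proof of Theorem 1

Let $G'$ be consistent with $G$, and fix a witness $w_h$ of each latent node $h$ of $G$. We have $w_h\in S_h=S_{o_h}=S'_{o_h}$. By (2) in $G'$, the node $o_h$ has a latent child $\phi(h)$ in $G'$ with

$$w_h\in S'_{\phi(h)}\subseteq S_h. \tag{5}$$

If $\phi(g)=\phi(h)$ with $g\ne h$, then $w_h\in S_g$ and $w_g\in S_h$, and Lemma 1 gives $d_g>d_h>d_g$. Hence $\phi$ is injective. ∎

## Appendix C. Proof of Proposition 1

In both networks, (i) holds with $o_{h_i}=i$. The leaves are $h_4$ and $h_5$, with unique children $2$ and $1$, so (ii) holds.

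Before the edge entering $h_5$ is added, (3) gives

$$
\begin{gathered}
S_{h_5}=\{(1,1)\},\qquad S_{h_4}=\{(2,1)\},\qquad S_{h_3}=\{(1,1),(2,2)\},\\
S_{h_2}=\{(1,1),(1,2),(2,3)\},\qquad S_{h_1}=\{(1,2),(1,3),(2,4)\}.
\end{gathered}
$$

The set $S_{h_5}^+=\{(1,2)\}$ is already contained in both $S_{h_1}$ and $S_{h_2}$. Neither added edge changes any profile, so $G_1$ and $G_2$ are consistent. The root has two latent children in $G_1$ and one in $G_2$, so the trees are not isomorphic.

Finally, set $A_{11}=0$ and give every edge weight $1/4$. Positive weights exclude cancellation. Every row of the transition matrix sums to at most $3/4$, so both models are stable. ∎

## Appendix D. Proof of Theorem 2

Since $G'$ is minimum, the injection $\phi$ of Appendix B is a bijection. Give $\phi(h)$ the label $h$, so that (5) becomes

$$w_h\in S'_h\subseteq S_h\quad\text{for every latent } h. \tag{6}$$

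Heights and witnesses below refer to $G$.

**(a)** Let $g\to h$ be anchored. If (A1) holds, let $z=w_h$; then $z^+$ is a witness of $g$. Otherwise, let $z=(x,k)$ be the pair in (A2). In both cases $z^+\in S_g=S'_{o_g}$. By (2) and (3) in $G'$, there is a latent edge $u\to v$ of $G'$ with

$$z^+\in S'_u\subseteq S_g,\qquad z\in S'_v .$$

By (6), $z^+\in S_u$ and $z\in S_v$. It remains to show that $u=g$ and $v=h$.

In case (A1), both $w_u$ and $w_v^+$ lie in $S'_u\subseteq S_g$. So (4) gives $d_u\le d_g$ and $d_v\le d_g-1=d_h$. Lemma 1, applied to the witnesses $z^+$ and $z$, forces $u=g$ and $v=h$.

In case (A2), a pair $(x,r)$ can lie only in the profile of the latent node $r-1$ steps above the sole latent parent of $x$. Since $z\in S_h\cap S_v$ and $z^+\in S_g\cap S_u$, we again get $v=h$ and $u=g$.

**(b)** By (6), $\sum_h|S'_h|\le\sum_h|S_h|$. If $G'$ satisfies Assumption 1, exchanging the two networks gives the reverse inequality. Hence $S'_h=S_h$ for every $h$. The profiles determine $\widehat A_{21}$ by definition, and they determine $Supp(A_{12})$ because $\mathcal C^O_h=\{j:(j,1)\in S_h\}$. ∎

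## Appendix E. Proof of Corollary 1

Suppose all tree edges of $G$ are anchored, and let $G'$ be a consistent network satisfying Assumption 1. By Theorem 2(a), the latent tree of $G'$ contains that of $G$. Both have $m-1$ edges, so they are equal. Theorem 2(b) handles the other two blocks.

For the second statement, take a tree edge $g\to h$ and a leaf $\lambda$ at or below $h$. If $\lambda$ is at maximum distance from the root, then the paths from $g$ and from $h$ to $\lambda$ are longest paths from those nodes, so (A1) holds. If $\lambda$ has an observed child with no other latent parent, then (A2) holds. ∎

## Appendix F. Proof of Theorem 3

By Theorem 2(b), a consistent network satisfying Assumption 1 has the same sets $S_h$ and $\mathcal C^O_h$ as $G$. Its tree therefore satisfies (3).

Conversely, let $T$ be a directed tree on the latent nodes that satisfies (3), and let $G_T$ be $G$ with its latent tree replaced by $T$. By induction from the leaves of $T$, the latent profiles of $G_T$ are the sets $S_h$. Hence $G_T$ is consistent with $G$ by (2). The profiles are nonempty, so in either tree a node is a leaf exactly when all pairs in its profile have second coordinate $1$. The two trees thus have the same leaves, and $G_T$ inherits (i) and (ii) from $G$.

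Finally, a relabeling that carries $Supp(A_{12})$ and $Supp(A_{22})$ of $G_T$ to those of $G$ preserves latent profiles. These are distinct by Lemma 1, so the relabeling is the identity. Such a relabeling therefore exists only when $T$ is the tree of $G$. ∎

## Appendix G. Proof of Proposition 2

Each observed profile is a union of latent profiles by (2), and each latent profile is an observed profile by (4). So every irreducible profile equals some $S_h$.

Conversely, suppose $S_h$ is a union of strictly smaller observed profiles. By (2), $w_h\in S_g\subsetneq S_h$ for some latent $g$. Then $w_g\in S_h$ as well, and Lemma 1 gives $d_g>d_h>d_g$, a contradiction.

Step 1 therefore finds exactly the $m$ distinct latent profiles. It finds the correct heights by (4) and the fact that $w_h\in S_h$. Step 2 returns $Supp(A_{12})$ and $\widehat A_{21}$ by definition.

In Step 3, the root receives no parent, because no node is higher than it. Let $g\to h$ be anchored, and take $z\in S_h$ as in Appendix D. The node $g$ is a candidate parent of $h$ by (3). Any other candidate $u$ has $z^+\in S_u$. This implies $d_u>d_g$ in case (A1), by Lemma 1, and is impossible in case (A2). So Step 3 selects $g$. It adds at most one edge into each node, so it returns exactly the latent tree when all tree edges are anchored. ∎
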